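\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bI}{\mathbb{I}}
\newcommand{\e}{\boldsymbol{e}_3}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\supp}{supp}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Swinging up spherical pendulums on a quadrotor\\ with an arbitrarily small thrust margin}
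\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the swing up of a spherical pendulum, or of a tree of such pendulums, pivoted at the center of mass of a quadrotor whose four rotor thrusts are confined to a prescribed interval. Suppose that the hover thrust is interior to this interval, however short, and that no normal mode of the hanging tree leaves the pivot at rest. The second condition always holds for a single pendulum and for a chain. We prove that any state can then be steered to any other. We deduce that a smooth static state feedback within the rotor limits makes upright hover, position and heading included, locally exponentially stable and attractive from almost every initial condition. Both conditions are necessary even for local exponential stabilization by $C^1$ static feedback. The convergence is exponential in mean square over compact sets of initial conditions, and it tolerates disturbances below a state dependent bound. The feedback is built from a convergent series of open loop manoeuvres and is not given in closed form.
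\end{abstract}

\section{Introduction}

Geometric control of a quadrotor is a mature subject \cite{LLM}, and so is its extension to a hanging load \cite{SLK,PHD} or a hanging chain \cite{GLL}. Most designs treat the total thrust and the moment as unrestricted inputs. In practice both come from four rotors, each with a limited range, and a heavy payload uses up most of that range. It is natural to ask how much thrust beyond hover is needed to control the payload.

We answer this question for the flying inverted pendulum, which Hehn and D'Andrea \cite{HD} balanced by linearization. Nayak, Banavar and Maithripala \cite{NBM} posed its swing up problem. Their Theorem 1 states that a backstepping law brings the pendulum and the thrust axis to the vertical. That law does not regulate position or heading and does not limit the inputs. Exponential stability and the effect of disturbances are left open there.

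Position tracking with an inverted pendulum was later obtained in \cite{YYRS}. Santos et al.\ \cite{SROS} prove almost global tracking under constant disturbances with the thrust vector as a virtual input. As for saturation, Nicotra et al.\ \cite{NGNM} apply nested saturations to a hanging load, and Martins et al.\ \cite{MCO} achieve global tracking with bounded thrust and moment by hybrid feedback, for a vehicle with no payload. To our knowledge, no earlier work gives almost global swing up with limits on the individual rotors, even for one pendulum. With narrow limits the attitude cannot be made fast compared with the pendulum and the nonlinear terms cannot be cancelled, so a different argument is needed.

Our contributions concern trees of massless rods and point masses pivoted at the center of mass of the quadrotor.
\begin{enumerate}
\item If no normal mode of the hanging tree leaves the pivot at rest, the assembly is globally controllable with the rotor thrusts in any open interval about hover.
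\item This condition and a positive thrust margin are necessary and sufficient for almost global, locally exponential stabilization of the full state by smooth static feedback.
\item The feedback satisfies an exponential input-to-state estimate for disturbances below a state dependent bound.
\item Under the same conditions, a smooth local exponential tracking law within the limits extends to an almost global one, if the reference has bounded velocities.
\end{enumerate}

The first item is the core of the article. It uses the recurrence idea of Lobry and Bonnard \cite{Lobry,Bonnard} and the homogeneity of brackets in mechanical systems \cite{LM}. The recurrence theorem itself does not apply, because the vehicle drifts away under constant thrust. To pass from open loop to feedback we combine Rantzer's density criterion \cite{Rantzer}, the blending of controllers by densities \cite{RC}, and the averaging of controlled trajectories, as in \cite{Ela}. We prove the version we need but claim no novelty for this device. Densities were applied to disturbances by Angeli \cite{Angeli}.

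Section II sets up the model. Section III contains the controllability analysis, the feedback and the main theorem. Section IV checks the hypotheses in examples, and Section V concludes.

\section{Notation and Dynamic Modelling}

\subsection{Notation}

The quadrotor is node $0$ and the bobs are nodes $1,\dots,n$. Node $i\ge1$ is joined to a parent node $i^-<i$ by a massless rigid rod with frictionless spherical joints. The case $n=1$ is the system of \cite{NBM}. We write:
\begin{itemize}
\item $\e$: the upward unit vector, gravity being $-g\e$ with $g>0$
\item $m_i>0$, $x_i$: mass and position of node $i$; the pivot $x_0$ is the center of mass of the quadrotor
\item $l_i>0$, $y_i\in S^2$: length and direction of rod $i$, so that $x_i=x_{i^-}+l_iy_i$
\item $y=(y_1,\dots,y_n)\in Q:=(S^2)^n$: configuration of the tree
\item $\bar m_i$: mass of node $i$ together with all its descendants; $m_T=\bar m_0$ is the total mass
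\item $c$, $v$: position and velocity of the center of mass of the assembly
\item $R\in SO(3)$, $\omega$, $\bI$: attitude, body angular velocity and inertia of the quadrotor; $z=R\e$
\item $u=(f_1,\dots,f_4)$: the rotor thrusts; $U=(f_{\min},f_{\max})^4$ for given real numbers $f_{\min}<f_{\max}$
\item $\bar f=m_Tg/4$: the hover thrust of one rotor; $\bar u=(\bar f,\bar f,\bar f,\bar f)$.
\end{itemize}
For constants $d,c_\tau>0$, the total thrust $f$ and the moment $\mu$ are given by the invertible map
\[
\begin{pmatrix}f\\ \mu_1\\ \mu_2\\ \mu_3\end{pmatrix}=
\begin{pmatrix}1&1&1&1\\0&-d&0&d\\ d&0&-d&0\\-c_\tau&c_\tau&-c_\tau&c_\tau\end{pmatrix}u ,
\]
which sends $\bar u$ to $(m_Tg,0)$. An input is \emph{admissible} if it is piecewise continuous with values in a compact subset of $U$. The state is
\[
\xi=(c,v,R,\omega,y,\dot y)\in\cX:=\R^3\times\R^3\times SO(3)\times\R^3\times TQ .
\]
Norms, volume and divergence on $\cX$ come from its natural embedding in a Euclidean space.

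\subsection{Dynamic Model}

The vectors $r_i=x_i-c$ are linear in $y$, with $r_0=-m_T^{-1}\sum_{i\ge1}\bar m_il_iy_i$. The kinetic energy is
\[
\mathcal T=\tfrac12m_T\norm v^2+\tfrac12\ip{\bI\omega}{\omega}+\tfrac12\sum_{i=0}^nm_i\norm{\dot r_i}^2 .
\]
Its last term defines an analytic Riemannian metric on $Q$, with connection $\nabla$ and gradient $\grad_Q$. Gravity has potential $m_Tg\ip c\e$, and the thrust does the virtual work $\ip{fz}{\delta c+\delta r_0}$. The Lagrange--d'Alembert principle gives
\begin{framed}
\vspace{-1em}
\begin{align}
\dot c&=v,\qquad m_T\dot v=fz-m_Tg\e, \label{eq:c}\\
\dot R&=R\hat\omega,\qquad \bI\dot\omega+\omega\times\bI\omega=\mu, \label{eq:R}\\
\nabla_{\dot y}\dot y&=\grad_Q\ip{fz}{r_0(y)}. \label{eq:y}
\end{align}
\end{framed}
For $n=1$, equation \eqref{eq:y} reads $\ddot y+\norm{\dot y}^2y=\frac f{m_0l_1}\hat y^2z$. We thus recover the model of \cite{NBM}, up to the signs attached to $g$ and $\mu$. We abbreviate \eqref{eq:c}--\eqref{eq:y} as
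\[
\dot\xi=F(\xi,u)=X_0(\xi)+\sum_{k=1}^4(f_k-\bar f)X_k(\xi),
\]
where $X_0,\dots,X_4$ are analytic. Three elementary properties will be used.
\begin{itemize}
\item \emph{Galilean symmetry.} Adding $(c_0+tv_0,v_0)$ to $(c,v)$ gives another solution with the same input.
\item \emph{Reversibility.} Let $\iota$ change the signs of $v,\omega,\dot y$. If $\xi(t)$ is a solution with input $u(t)$, then $\iota\xi(T-t)$ is a solution with input $u(T-t)$.
\item \emph{Growth.} $\mathcal T$ is a positive definite form in $(v,\omega,\dot y)$ with constant coefficients, and $|\dot{\mathcal T}|\le C\sqrt{\mathcal T}$ for bounded inputs. Hence
\begin{equation}\label{eq:growth}
\norm{\xi(t)}\le C(1+\norm{\xi(0)})(1+|t|)^2 .
\end{equation}
The same holds if a vector field of norm at most $1$ is added to $F$.
\end{itemize}

When $fz=m_Tg\e$, equation \eqref{eq:y} is conservative with potential
\[
V(y)=g\sum_{i\ge1}\bar m_il_i\ip{y_i}\e .
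\]
The critical points of $V$ are $y^\sigma=(\sigma_1\e,\dots,\sigma_n\e)$ with $\sigma_i=\pm1$. They give the equilibria $\xi_\sigma=(0,0,I,0,y^\sigma,0)$ of $X_0$. The \emph{upright} equilibrium $\xi^*$ has all $\sigma_i=1$, and the \emph{hanging} one has all $\sigma_i=-1$.

Let $s=(s_0,\dots,s_n)$ be small displacements of the nodes from $\xi_\sigma$ along one horizontal axis. To second order, $V$ changes by $\frac12s^\top\sK_\sigma s$, where $\sK_\sigma$ is the symmetric matrix with
\begin{equation}\label{eq:K}
s^\top\sK_\sigma s=\sum_{i\ge1}k_i(s_i-s_{i^-})^2,\qquad k_i=-\sigma_i\,g\bar m_i/l_i .
\end{equation}
Put $\sM=\operatorname{diag}(m_0,\dots,m_n)$ and $b=(1,0,\dots,0)^\top$. With $f-m_Tg$ and $\bI^{-1}\mu$ as inputs, the linearization at $\xi_\sigma$ splits into four single input systems. Altitude and yaw are double integrators. Each horizontal axis gives
\begin{equation}\label{eq:lin}
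\sM\ddot s=-\sK_\sigma s+m_Tg\,\zeta\,b,\qquad\ddot\zeta=\nu ,
\end{equation}
where $\zeta$ is the component of $z$ along that axis and $\nu$ is the input.

\section{Control Strategy}

We seek a smooth feedback $\kappa:\cX\to U$ under which $\xi^*$ is exponentially stable and $\xi(t)\to\xi^*$ for almost every $\xi(0)$. This contains the objective $y\to\e$, $z\to\e$ of \cite{NBM}. Any other target position and heading reduce to $\xi^*$ by a translation and a rotation about $\e$.

\begin{assumption}
The parameters are known and the whole state is measured. The joints have unrestricted range, and collisions are not modelled.
\end{assumption}

\subsection{Controllability of the assembly}

\begin{definition}
A \emph{hidden mode} is a vector $s\neq0$ with $s_0=0$ and $\sK s=\alpha\sM s$ for some $\alpha\in\R$, where $\sK$ is the matrix \eqref{eq:K} at the hanging equilibrium.
\end{definition}

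The matrix at $\xi^*$ is $-\sK$, so it gives the same hidden modes. Let
\[
\cE_\sigma=\operatorname{span}\{(\sM^{-1}\sK_\sigma)^j\sM^{-1}b:\ j\ge0\}.
\]
The Kalman matrix of \eqref{eq:lin} shows that its reachable states are those with $s,\dot s\in\cE_\sigma$ and $\zeta,\dot\zeta$ arbitrary. The matrix $\sM^{-1}\sK_\sigma$ is self-adjoint for the inner product defined by $\sM$, and the inner product of $s$ with $\sM^{-1}b$ is $s_0$. Thus $\cE_\sigma$ is spanned by the spectral projections of $\sM^{-1}b$, and its orthogonal complement is spanned by the eigenvectors with $s_0=0$. In particular, \emph{the linearizations at the upright and hanging equilibria are controllable exactly when there is no hidden mode.}

We use the following classical facts about smooth systems on a connected manifold.
\begin{itemize}
\item[(F1)] \emph{Linear test} \cite{Coron}. If $\bar u\in U$ and the linearization at an equilibrium with input $\bar u$ is controllable, then any two states in some neighbourhood of it are joined in unit time by an admissible input. (Apply the implicit function theorem to a finite dimensional space of piecewise constant inputs.)
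\item[(F2)] \emph{Chow--Rashevskii and Krener} \cite{AS}. Suppose the Lie algebra generated by a family of vector fields spans every tangent space. Then any two points are joined by finitely many integral curves of the family, run in either direction. The set reached from any point by running them only forward has nonempty interior.
\item[(F3)] \emph{Bony} \cite{Bony}. Let $D$ be a closed set and $X$ a vector field. Suppose $d\varphi(\xi)X(\xi)=0$ whenever $\varphi$ is smooth and $\varphi|_D$ has a local maximum at $\xi$. Then every integral curve of $X$ that meets $D$ lies in $D$.
\end{itemize}

The first lemma says that if any rod points up, the pivot can excite a falling motion. It needs no condition on the tree.

\begin{lemma}[Falling modes]\label{lem:fall}
If $\sigma_i=1$ for some $i$, then $\cE_\sigma$ contains a vector $s$ with $s^\top\sK_\sigma s<0$.
\end{lemma}

\begin{proof}
Consider node $i$ and its descendants. Let $\sM_i$ be their mass matrix, let $\sK_i$ be defined by the terms of \eqref{eq:K} for the rods joining them, and let $b_i$ be the coordinate vector of node $i$. By the spectral theorem,
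\[
G_i(\alpha):=b_i^\top(\sK_i-\alpha\sM_i)^{-1}b_i=\sum_\ell\frac{a_\ell}{\alpha_\ell-\alpha},\qquad a_\ell>0,
\]
where the $\alpha_\ell$ are those eigenvalues of $\sM_i^{-1}\sK_i$ that have an eigenvector not vanishing at node $i$. The constant vector shows that $0$ is a pole. Away from the poles $G_i'>0$. To the left of its first pole $G_i$ increases from $0$ to $+\infty$, and between consecutive poles it takes every real value.

Let $(\sK_i-\alpha\sM_i)s=b_i$, so that $s_i=G_i$. For a child $j$ of $i$ put $\phi_j=k_j(s_i-s_j)$. The equations at $j$ and its descendants give $s_j=G_j\phi_j$, hence $s_i=(G_j+1/k_j)\phi_j$. The equation at $i$ is $-\alpha m_is_i+\sum_j\phi_j=1$. We obtain the usual series--parallel rule, an identity of rational functions:
\begin{equation}\label{eq:rec}
\frac1{G_i(\alpha)}=-\alpha m_i+\sum_{j:\,j^-=i}\frac1{G_j(\alpha)+1/k_j}.
\end{equation}

We claim that $G_i$ has a negative pole whenever one of the coefficients $k_j$ occurring in $\sK_i$ is negative. We argue by induction from the leaves, where the claim is vacuous. By hypothesis and induction, $i$ has a child $j$ such that $k_j<0$ or $G_j$ has a negative pole. In the first case $G_j$ takes the value $-1/k_j>0$ to the left of its first pole. In the second case it takes the value $-1/k_j$ between two consecutive nonpositive poles. Either way, one summand in \eqref{eq:rec} has a pole at some $\alpha_*<0$.

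Every real pole of every summand is simple, with positive residue $1/G_j'$. The poles therefore cannot cancel, and $G_i(\alpha_*)=0$. Since $G_i>0$ to the left of its first pole, that pole lies to the left of $\alpha_*$. This proves the claim.

Apply the claim at node $0$. The projection $s$ of $\sM^{-1}b$ on the eigenspace of some $\alpha<0$ is nonzero. It lies in $\cE_\sigma$, and $s^\top\sK_\sigma s=\alpha\,s^\top\sM s<0$.
\end{proof}

\begin{lemma}[Rank condition]\label{lem:rank}
If there is no hidden mode, the Lie algebra generated by $X_0,\dots,X_4$ spans $T_\xi\cX$ at every $\xi$.
\end{lemma}

\begin{proof}
Let $\mathcal L$ be the smallest real vector space of vector fields that contains $X_1,\dots,X_4$ and is closed under brackets with $X_0,\dots,X_4$. Let $\Sigma$ be the closed set of states at which $\mathcal L$ does not span. We show that $\Sigma$ is empty.

\emph{Invariance under the dynamics.} Let $\Phi_t$ be the flow of $X=F(\cdot,u)$ for a constant $u\in\R^4$, and let a covector $\eta\ne0$ annihilate $\mathcal L(\xi)$. For $Z\in\mathcal L$ the function
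\[
t\mapsto\eta\big(D\Phi_t(\xi)^{-1}Z(\Phi_t\xi)\big)
\]
is analytic. Its derivatives at $0$ are $\eta(\ad_X^jZ(\xi))=0$, so it vanishes identically. Hence $\Phi_t\xi\in\Sigma$, and $\Sigma$ is invariant under all piecewise constant inputs.

\emph{Invariance under symmetries.} Write $X_0=S+X_g+\bar f\sum_kX_k$, where $X_g=-g\,\partial/\partial v_3$ and $S$ describes the motion with no thrust and no gravity. If the components of a field $Z$ do not depend on $(c,v)$, then $[X_g,Z]=0$, and the components of $[S,Z]$ and $[X_k,Z]$, $k\geq1$, do not depend on $(c,v)$ either. So $\mathcal L$ is spanned by iterated brackets of $S,X_1,\dots,X_4$, and membership in $\Sigma$ does not depend on $(c,v)$.

The fields $S,X_1,\dots,X_4$ are preserved by a rotation of the whole assembly. The map that multiplies $v,\omega,\dot y$ by $\theta>0$ pulls $S$ back to $\theta S$ and $X_k$ back to $\theta^{-1}X_k$, so it multiplies each iterated bracket by a power of $\theta$. Both operations therefore preserve $\Sigma$. Rotating by $R^\top$ and letting $\theta\to0$ gives
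\begin{equation}\label{eq:proj}
\xi\in\Sigma\ \Longrightarrow\ (R^\top y_1,\dots,R^\top y_n)\in\Sigma_Q:=\{y\in Q:(0,0,I,0,y,0)\in\Sigma\}.
\end{equation}

\emph{Descent to the hanging equilibrium.} Suppose $\Sigma\ne\emptyset$. Then $\Sigma_Q$ is compact and nonempty. Let $y^\circ$ minimize $V$ on it.

The integral curve of $X_0$ from $(0,0,I,0,y^\circ,0)$ stays in $\Sigma$, keeps $R=I$ and conserves the energy of the tree. If $y^\circ$ were not a critical point, the tree would gain kinetic energy, and $V(y(t))<V(y^\circ)$ for small $t>0$. By \eqref{eq:proj} this contradicts minimality. So $y^\circ=y^\sigma$ for some $\sigma$.

Suppose some $\sigma_i=1$, and take $s$ from Lemma \ref{lem:fall}. Some piecewise constant input $\tilde u$ drives the linearization at $\xi_\sigma$ from the origin to the state with displacement $s$ along the first horizontal axis and all other components zero. Apply $\bar u+\varepsilon\tilde u$ to the nonlinear system from $\xi_\sigma$. The end point lies in $\Sigma$, is smooth in $\varepsilon$, and has $R=I+O(\varepsilon^2)$. By \eqref{eq:proj} and \eqref{eq:K} we obtain points of $\Sigma_Q$ at which
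\[
V=V(y^\sigma)+\tfrac12\varepsilon^2s^\top\sK_\sigma s+o(\varepsilon^2).
\]
This again contradicts minimality.

Thus the hanging equilibrium lies in $\Sigma$. But the values of $\ad_{X_0}^jX_k$ there are, up to sign, the columns of the Kalman matrix. These span because there is no hidden mode, a contradiction.
\end{proof}

\begin{lemma}[Steering]\label{lem:steer}
If $\bar u\in U$ and there is no hidden mode, then any state can be steered to any other in finite time by an admissible input.
\end{lemma}

\begin{proof}
Let $\cA$ be the set of states that can be steered to $\xi^*$. By reversibility and $\iota\xi^*=\xi^*$, it suffices to show $\cA=\cX$. By (F1) and continuous dependence on initial conditions, $\cA$ is open.

\emph{Step 1: translation.} Write $\xi^*(c,v)$ for $\xi^*$ with its first two components replaced by $(c,v)$. By (F1), for every sufficiently small $\beta\in\R^3$ an admissible input steers $\xi^*$ to $\xi^*(0,\beta)$ in unit time. By Galilean symmetry, the same input steers $\xi^*(c,v)$ to $\xi^*(c+v,v+\beta)$.

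Finitely many such moves make $v=0$. After that, $k$ moves with $\beta$ followed by $k$ moves with $-\beta$ shift $c$ by $k^2\beta$ and end at rest. Hence every $\xi^*(c,v)$ lies in $\cA$. By Galilean symmetry again, membership in $\cA$ does not depend on $(c,v)$.

\emph{Step 2: the tree.} Let $\cA_0=\{q\in TQ:(0,0,I,0,q)\in\cA\}$, a nonempty open set, and let $D$ be its closure. We show $D=TQ$. Write \eqref{eq:y} as
\[
\dot q=H(q)+\sum_{a=1}^3w_aY_a(q),\qquad w=fz-m_Tg\e ,
\]
and let $\psi_t$ be the flow of $H$.

The input $\bar u$ keeps $(R,\omega)=(I,0)$, so $\psi_{-t}(\cA_0)\subset\cA_0$ for $t\ge0$. The flow $\psi$ preserves the Liouville volume and the compact sublevel sets of the energy. By Poincar\'e's recurrence theorem, for almost every $q\in\cA_0$ there are $t_j\to\infty$ with $\psi_{-t_j}q\to q$. For such $q$ and any $t\in\R$, we get $\psi_tq=\lim_j\psi_{t-t_j}q\in D$. These points $q$ are dense in $D$, so $D$ is invariant under $\psi_t$ for all $t\in\R$.

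Let $\tilde w:(0,1)\to\R^3$ be smooth with compact support. We produce the force $fz=m_Tg\e+\varepsilon\tilde w(t)$ as follows: take $f$ to be its norm, take $R$ to be the smallest rotation carrying $\e$ to its direction, and read $\mu$ from \eqref{eq:R}. The resulting input is $\bar u+O(\varepsilon)$, so it is admissible for small $\varepsilon$ of either sign. The manoeuvre begins and ends at $(R,\omega)=(I,0)$.

Let $\Psi_\varepsilon$ be the diffeomorphism of $TQ$ that this manoeuvre induces. By Step 1, $\Psi_\varepsilon^{-1}(\cA_0)\subset\cA_0$, and so $\Psi_\varepsilon^{-1}(D)\subset D$. For $q\in D$, the smooth curve $\varepsilon\mapsto\Psi_\varepsilon^{-1}(\psi_1q)$ therefore lies in $D$. At $\varepsilon=0$ it passes through $q$ with velocity
\[
-\int_0^1\sum_a\tilde w_a(t)\,D\psi_t(q)^{-1}Y_a(\psi_tq)\,dt .
\]
Suppose $\varphi$ is smooth and $\varphi|_D$ has a local maximum at $q$. Then $d\varphi(q)$ annihilates this velocity for every $\tilde w$. Hence it annihilates $D\psi_t(q)^{-1}Y_a(\psi_tq)$ for $0<t<1$ and, in the limit $t\to0$, each $Y_a(q)$. It also annihilates $H(q)$, because $\psi_tq\in D$ for both signs of $t$.

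Now let $\tilde D=\{\xi:(y,\dot y)\in D\}$. Suppose a smooth function on $\cX$, restricted to $\tilde D$, has a local maximum at $\xi$. Its differential in $(c,v,R,\omega)$ vanishes there, and its differential in $q$ annihilates $H$ and the $Y_a$. The $TQ$ components of $X_0(\xi),\dots,X_4(\xi)$ are combinations of these vectors. By (F3), $\tilde D$ is invariant under the flows of $X_0,\dots,X_4$ in both directions. Lemma \ref{lem:rank} and (F2) give $\tilde D=\cX$. Together with Step 1, this shows that the closure $\overline{\cA}$ contains every state with $(R,\omega)=(I,0)$.

\emph{Step 3: attitude.} Take any $\xi$ and keep $f=m_Tg$. The spatial angular momentum $\Pi=R\bI\omega$ satisfies $\dot\Pi=R\mu$. The moment $\mu=-R^\top\Pi(0)/T$ brings $\omega$ to zero at time $T$, and it is admissible for large $T$. Next choose a smooth path in $SO(3)$ from the attitude reached to $I$, constant near its ends. Traversing it in time $T'$ takes a moment of order $1/T'^2$, which is admissible for large $T'$.

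Record the input used as a function of time, and let $\Phi$ be the diffeomorphism of $\cX$ that it induces. Then $\Phi(\xi)\in\overline{\cA}$ by Step 2, and $\Phi^{-1}(\cA)\subset\cA$. Hence $\xi\in\overline{\cA}$, so $\cA$ is dense.

\emph{Step 4: all states.} Since $U$ is open, the fields $F(\cdot,u)$, $u\in U$, generate the same Lie algebra as $X_0,\dots,X_4$. By Lemma \ref{lem:rank} and (F2), the set reachable from any $\xi$ has nonempty interior. It therefore meets $\cA$, and $\xi\in\cA$.
\end{proof}

\subsection{Approach to controller design}

Lemma \ref{lem:steer} gives a separate manoeuvre for each initial state. We merge them into one feedback in three stages.
\begin{itemize}
\item \emph{Balancing.} A local law $\kappa_0$ is used near the target, in a region marked by a cutoff function $\chi$.
\item \emph{Swing up.} Countably many manoeuvres each carry a small cloud of states into a neighbourhood $N$ of the target. The initial clouds cover the state space.
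\item \emph{Averaging.} At each state we average the inputs of the clouds passing through it, weighted by their densities. An average respects the rotor limits, and the total density satisfies Rantzer's inequality \cite{Rantzer}.
\end{itemize}

\begin{lemma}[Averaging]\label{lem:avg}
Let $\dot\xi=F(\xi,u)$ be a smooth system, affine in $u$, on a Riemannian manifold $\cM$. Assume that no solution with input in $U$ escapes in finite positive time. Let $N\subset\cM$ be open, and let $\chi:\cM\to[0,1]$ and $\kappa_0:\cM\to U$ be smooth. Suppose that every state can be steered admissibly to $\supp\chi$, and that under $u=\kappa_0(\xi)$ every solution from $\supp\chi$ is in $N$ at some positive time.

Then for each $\Lambda>1$ there are a smooth $\kappa:\cM\to U$, equal to $\kappa_0$ where $\chi=1$, and a smooth $\rho>0$ with the following property. Let $\Delta(t,\xi)$ be a vector field, continuous together with its derivative in $\xi$, such that $|\dv(\rho\Delta)|\le\rho$ and $\dot\xi=F(\xi,\kappa(\xi))+\Delta$ is forward complete. Let $Z_t$ be the set of initial states whose solutions avoid $N$ during $[0,t]$. Then
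\begin{equation}\label{eq:tail}
\int_{Z_t}\rho\le e^{-(\Lambda-1)t}.
\end{equation}
\end{lemma}

\begin{proof}
Fix a state. Steer it until it first meets $\supp\chi$, and then apply $\kappa_0$ up to a time $T>0$ at which it is in $N$. Call the recorded input $u(t)$. Along this trajectory $\chi\cdot(\kappa_0-u)=0$, so it is also a trajectory of the feedback $\chi\kappa_0+(1-\chi)u(t)$. Mollify $u$. Its values stay in $U$, and by continuous dependence the resulting smooth feedback takes a whole neighbourhood of the state into $N$ at time $T$.

By second countability we can choose, for $j\ge1$, such feedbacks
\[
\kappa_j(t,\xi)=\chi(\xi)\kappa_0(\xi)+(1-\chi(\xi))u_j(t),\qquad 0\le t\le T_j,
\]
and smooth functions $h_j(0,\cdot)\ge0$ compactly supported in the corresponding neighbourhoods, so that the sets $\{h_j(0,\cdot)>0\}$ cover $\cM$. Let $h_j(t,\cdot)$ be the density transported by the flow of $F(\cdot,\kappa_j)$. It is smooth with compact support in $[0,T_j]\times\cM$, and
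\begin{equation}\label{eq:cont}
\partial_th_j+\dv\big(h_jF(\cdot,\kappa_j)\big)=0,\qquad\supp h_j(T_j,\cdot)\subset N .
\end{equation}
Define
\begin{framed}
\vspace{-0.5em}
\begin{equation}\label{eq:kappa}
\rho=\sum_{j\geq 1}\varepsilon_j\int_0^{T_j}e^{\Lambda t}h_j\,dt,\qquad
\kappa=\frac1\rho\sum_{j\geq 1}\varepsilon_j\int_0^{T_j}e^{\Lambda t}h_j\kappa_j\,dt .
\end{equation}
\end{framed}
\noindent Here $\varepsilon_j>0$ is so small that the $j$th term of each series has $C^j$ norm and $L^1$ norm at most $2^{-j}$. Both series then converge with all derivatives. Also $\rho>0$ everywhere and $\int\rho\le1$.

So $\kappa$ is smooth. Each of its components is a weighted mean of numbers in $(f_{\min},f_{\max})$, so $\kappa$ takes values in $U$. It equals $\kappa_0$ where $\chi=1$. Since $F$ is affine in $u$, \eqref{eq:cont} and an integration by parts give, outside $N$,
\[
\dv\big(\rho F(\cdot,\kappa)\big)=-\sum_j\varepsilon_j\int_0^{T_j}e^{\Lambda t}\partial_th_j\,dt
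=\Lambda\rho+\sum_j\varepsilon_jh_j(0,\cdot)\ge\Lambda\rho .
\]

Let $\Phi_t$ be the perturbed flow and $J_t>0$ its Jacobian. While a solution is outside $N$, Liouville's formula gives
\[
\frac d{dt}\big[\rho(\Phi_t)J_t\big]=\dv\big(\rho F(\cdot,\kappa)+\rho\Delta\big)(\Phi_t)\,J_t\ge(\Lambda-1)\rho(\Phi_t)J_t .
\]
Therefore $e^{(\Lambda-1)t}\int_{Z_t}\rho\le\int_{\Phi_t(Z_t)}\rho\le1$.
\end{proof}

\subsection{Main Result}

The theorem shows that whenever the tree can be balanced exponentially by $C^1$ static feedback within the rotor limits, it can also be swung up within them.

\begin{theorem}\label{thm:main}
For the system \eqref{eq:c}--\eqref{eq:y} with any tree and any limits $f_{\min}<f_{\max}$, the following are equivalent.
\begin{itemize}
\item[(i)] Some $C^1$ static feedback, defined near $\xi^*$ and with values in $[f_{\min},f_{\max}]^4$, makes $\xi^*$ locally exponentially stable.
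\item[(ii)] $f_{\min}<m_Tg/4<f_{\max}$, and the tree has no hidden mode.
\item[(iii)] For every $\lambda>0$ there is a smooth $\kappa:\cX\to U$ under which $\xi^*$ is locally exponentially stable with rate $\lambda$, and its region of attraction is open and dense with complement of measure zero.
\end{itemize}
If these hold, then:
\begin{itemize}
\item[(a)] Any state can be steered to any other in finite time by an admissible input.
\item[(b)] The feedback in (iii) can be taken of the form \eqref{eq:kappa}, with a constant $\gamma$ and a continuous function $\delta:\cX\to(0,1]$ as follows. Let $\Delta(t,\xi)$ be any vector field, continuous together with its derivative in $\xi$, with $\norm\Delta+|\dv\Delta|\le\delta(\xi)$. Then for almost every initial state $\xi_0$ the solution of $\dot\xi=F(\xi,\kappa(\xi))+\Delta$ satisfies
\begin{equation}\label{eq:iss}
\norm{\xi(t)-\xi^*}\le\Gamma(\xi_0)e^{-\lambda t}+\gamma\sup\norm\Delta,\qquad t\ge0 .
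\end{equation}
The function $\Gamma$ and the exceptional null set may depend on $\Delta$. For each compact $\mathcal C\subset\cX$, the integral $\int_{\mathcal C}\Gamma^2$ is bounded independently of $\Delta$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $(A,B)$ be the linearization at $(\xi^*,\bar u)$ in a chart $\eta$ centered at $\xi^*$. Clearly (iii) implies (i).

Assume (i), with feedback $\kappa$. Then $\kappa(\xi^*)=\bar u$, and $A+B\,D\kappa(\xi^*)$ is Hurwitz. If $\bar f$ were an end point of the interval, each component of $\kappa$ would have an extremum at $\xi^*$, so $D\kappa(\xi^*)=0$. This is impossible because $A$ has the eigenvalue $0$.

If $\tilde s$ is a hidden mode with eigenvalue $\alpha$, then in \eqref{eq:lin} at $\xi^*$ the quantity $p=\tilde s^\top\sM s$ obeys $\ddot p=\alpha p$ for every input. Both of $\pm\sqrt\alpha$ are then closed loop eigenvalues, which is also impossible. This proves (ii).

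Assume (ii). Statement (a) is Lemma \ref{lem:steer}. Since $(A,B)$ is controllable, there are a gain $L$ and a matrix $P>0$ with
\[
(A+BL)^\top P+P(A+BL)\le-2(\lambda+1)P .
\]
Cutting off $L\eta$ gives a smooth $\kappa_0:\cX\to U$ equal to $\bar u+L\eta$ near $\xi^*$. Put $W=(\eta^\top P\eta)^{1/2}$. There are $a,\gamma_0>0$ such that $\{W\le2a\}$ is compact in the chart and, on this set, the upper right derivative of $W$ along $F(\cdot,\kappa_0)+\Delta$ satisfies
\begin{equation}\label{eq:W}
D^+W\le-\lambda W+\gamma_0\norm\Delta .
\end{equation}

Let $N=\{W<a\}$. Choose $\chi$ equal to $1$ on $\overline N$ and supported in $\{W\le2a\}$. By (a), \eqref{eq:growth} and \eqref{eq:W}, Lemma \ref{lem:avg} applies. Take $\Lambda=2\lambda+2$ and set
\[
\delta=\min\Big\{\frac{\lambda a}{2\gamma_0},\ \frac1{1+\norm{d\log\rho}}\Big\}.
\]
A disturbance as in (b) then satisfies $\norm\Delta\le1$ and $|\dv(\rho\Delta)|\le\rho$. Let $\tau(\xi_0)$ be the infimum of the times at which the solution is in $N$. By \eqref{eq:tail}, for compact $\mathcal C$,
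\begin{equation}\label{eq:tau}
\operatorname{vol}\{\xi_0\in\mathcal C:\tau(\xi_0)>t\}\le\frac{e^{-(2\lambda+1)t}}{\min_{\mathcal C}\rho}.
\end{equation}
In particular, $\tau$ is finite almost everywhere.

On $\overline N$ we have $\kappa=\kappa_0$, and $D^+W<0$ where $W=a$. So the solution stays in $\overline N$ after time $\tau$, and \eqref{eq:W} gives
\[
W\le ae^{-\lambda(t-\tau)}+\frac{\gamma_0}\lambda\sup\norm\Delta,\qquad t\ge\tau .
\]
On $\overline N$ the functions $W$ and $\norm{\xi-\xi^*}$ are comparable. For $t\le\tau$ we use \eqref{eq:growth}. Together these yield \eqref{eq:iss} with
\[
\Gamma(\xi_0)=C(1+\norm{\xi_0})(1+\tau)^2e^{\lambda\tau},
\]
where $C$ does not depend on $\Delta$. Split $\mathcal C$ into the sets $\{\tau=0\}$ and $\{k<\tau\le k+1\}$, $k\ge0$. By \eqref{eq:tau}, $\int_{\mathcal C}\Gamma^2$ is at most a constant, independent of $\Delta$, times $\sum_{k\geq0}(k+2)^4e^{-k}<\infty$. This proves (b).

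For $\Delta=0$, \eqref{eq:W} gives local exponential stability with rate $\lambda$. The region of attraction is the open set $\{\tau<\infty\}$. Its complement is null, so it is dense. This proves (iii).
\end{proof}

\begin{remark}
For $\Delta=0$, \eqref{eq:iss} gives $\int_{\mathcal C}\norm{\xi(t)-\xi^*}^2d\xi_0\le C_{\mathcal C}\,e^{-2\lambda t}$. We do not estimate $C_{\mathcal C}$, which depends on $\lambda$ and on the limits. The margin $\delta$ has a positive lower bound on each compact set, but it may tend to zero at infinity.
\end{remark}

\begin{remark}
The null set in (iii) cannot be removed. The region of attraction of an asymptotically stable equilibrium of a smooth field is contractible, whereas $\cX$ is a vector bundle over $SO(3)\times(S^2)^n$ and is not (see \cite{BB}). The theorem and its proof hold equally with the hanging equilibrium as the target.
\end{remark}

\subsection{Tracking}

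The same construction enlarges the region of attraction of a given tracking law.

\begin{corollary}
Assume (ii). Let $\kappa_0:(0,\infty)\times\cX\to U$ be smooth, and let $\xi_d(t)$ be a solution under $\kappa_0$ with $v,\omega,\dot y$ bounded. Suppose there are $r,\lambda>0$ and $C\ge1$ such that solutions under $\kappa_0$ satisfy
\[
\norm{\xi(t)-\xi_d(t)}\le Ce^{-\lambda(t-t_0)}\norm{\xi(t_0)-\xi_d(t_0)},\qquad t\ge t_0>0,
\]
whenever $\norm{\xi(t_0)-\xi_d(t_0)}\le r$. Then there is a smooth $\kappa:(0,\infty)\times\cX\to U$, equal to $\kappa_0$ within distance $r/2$ of $\xi_d(t)$, such that $\norm{\xi(t)-\xi_d(t)}=O(e^{-\lambda t})$ for every $t_0>0$ and almost every $\xi(t_0)$.
\end{corollary}

\begin{proof}
We first show that the reference can be intercepted. Apart from the position $c_d(t)=O(t)$, the states $\iota\xi_d(t)$ lie in a compact set. By Lemma \ref{lem:steer}, (F1), a finite covering and translation symmetry, $\iota\xi_d(t)$ can be steered to $\xi^*(c_d(t),0)$ in a time bounded independently of $t$. Step 1 of that lemma then reaches $\xi^*$ in time $O(\sqrt t)$.

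By reversibility, $\xi^*$ can be steered to $\xi_d(t)$ in time $O(\sqrt t)$. From any initial time and state we may therefore go to $\xi^*$, wait there, and arrive at $\xi_d(t)$ exactly at a sufficiently large time $t$.

Apply Lemma \ref{lem:avg} on $\cM=(0,\infty)\times\cX$, with time as an extra state and $\Delta=0$. Take $\chi=1$ within distance $r/2$ of $\xi_d(t)$ and $\chi=0$ beyond distance $r$. Let $N$ be the open tube of radius $r/(2C)$. Solutions under $\kappa_0$ from $N$ stay where $\chi=1$, so they are also solutions under $\kappa$, and they converge at rate $\lambda$.

By \eqref{eq:tail}, the pairs $(t_0,\xi_0)$ for which the conclusion fails form a null set. By Fubini's theorem one of its time slices is null. The closed loop flow maps the slices onto each other by diffeomorphisms, so all of them are null.
\end{proof}

\section{Examples}

We check the condition on hidden modes analytically. No simulation is reported.

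\emph{Chains.} Let $i^-=i-1$, and suppose $\sK s=\alpha\sM s$ with $s_0=0$. The equation at node $0$ gives $s_1=0$, the one at node $1$ gives $s_2=0$, and so on. A chain, and in particular a single pendulum, never has a hidden mode.

For the masses of \cite{NBM}, $m_0=0.4$ kg and $m_1=0.1$ kg, and $g=9.81\ \mathrm{m/s^2}$, we have $\bar f=1.22625$ N. Theorem \ref{thm:main} thus gives almost global swing up with each rotor held between $1.22$ N and $1.23$ N.

\emph{Several pendulums on one pivot.} Let $i^-=0$ for all $i$. A hidden mode satisfies $(g/l_i-\alpha)s_i=0$ for $i\ge1$, and $\sum_{i\ge1}m_is_i/l_i=0$. If the lengths are distinct, at most one $s_i$ is nonzero, and the sum forces it to vanish. If $l_i=l_j$ with $i\neq j$, the vector with $s_i=1/m_i$, $s_j=-1/m_j$ and all other entries zero is a hidden mode. So, given a positive thrust margin, (iii) holds exactly when the lengths are pairwise distinct. This is the familiar linear condition for balancing pendulums on a cart, and here it also decides simultaneous swing up.

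\emph{General trees.} Fix the tree and the masses, and regard $k_1,\dots,k_n>0$ as free parameters. A hidden mode exists exactly when the polynomial $\det[(\sM^{-1}\sK)^j\sM^{-1}b]_{j=0}^n$ in these parameters vanishes. We show by induction on $n$ that it is not the zero polynomial, the case $n=0$ being trivial.

Remove the leaf $n$, and choose $k_1,\dots,k_{n-1}$ so that the smaller tree has no hidden mode. Suppose the full tree has a hidden mode of norm one for a sequence $k_n\to0$. The eigenvalues $\alpha$ are bounded. They are nonzero, since $\ker\sK$ consists of the constant vectors, and so $\sum_im_is_i=0$. A limit $s$ of these modes solves the eigenvalue equation of the smaller tree with $s_0=0$. Hence $s_0=\dots=s_{n-1}=0$, and then $s_n=0$, which contradicts $\norm s=1$.

Since $k_i=g\bar m_i/l_i$, every tree is free of hidden modes for all lengths outside a closed set of measure zero.

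\section{Conclusion}

For a tree of spherical pendulums with no hidden mode, pivoted at the center of mass of a quadrotor, any positive thrust margin about hover is enough for global controllability. It is also enough for almost global swing up by smooth static feedback, with position and heading regulated and with exponential convergence. Neither condition can be dropped from the stabilization result. Unlike a backstepping law, the feedback \eqref{eq:kappa} has no closed form, and we have not studied how to compute it efficiently. A pivot away from the center of mass and a disturbance margin that is uniform over the state space are also left for future work.

\end{document}
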